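\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rmq}[Th]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Multiple Collisions of Mutually Repelling\\ Fractional Brownian Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Summary.} Free fractional Brownian particles on the line have triple collisions when the Hurst index $H$ is less than $1/2$, and none when it is greater. We show that the two regimes are exchanged for ordered particles that are driven by independent fractional Brownian motions and reflect off their neighbours. If an electrostatic repulsion of any positive strength is added, there is no multiple collision at positive time, whatever the value of $H$.}

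\section{Introduction}

Take $r$ independent fractional Brownian motions with Hurst index $H\in(0,1)$. Their differences form a linear image of a fractional Brownian motion in $\R^{r-1}$, which hits points if $(r-1)H<1$ and does not if $(r-1)H>1$ (\cite{Ka}, Chapter 18). So three free particles can meet as soon as $H<1/2$, and arbitrarily many can meet when $H$ is small. C\'epa and L\'epingle \cite{CL2} were led to their theorem on repelling Brownian particles by the fact that free ones have no triple collisions. We ask whether their theorem survives when this fact fails.

Let $N\ge3$, $\lambda\ge0$, and let $B^1,\dots,B^N$ be independent standard fractional Brownian motions with index $H$. We take them indexed by $\R$ and defined on a complete probability space. The system is
\begin{equation}\label{sys}
dX^i_t=dB^i_t+\lambda\sum_{j\ne i}\frac{dt}{X^i_t-X^j_t}+dL^{i-1}_t-dL^i_t,
\qquad X^1_t\le\dots\le X^N_t,\quad t\ge0 .
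\end{equation}
Here $L^0=L^N=0$, and each other $L^i$ is continuous, nondecreasing, and grows only when $X^i=X^{i+1}$. There is a unique solution for every continuous driving path (Remark \ref{exist}). The boundary terms vanish when $H=1/2$ and $\lambda>0$ \cite{CL1}; for $H<1/2$ they are part of the model, as in the one-dimensional equation of \cite{MR}. When $\lambda=0$ the particles interact only on contact. Since each rank keeps its own noise, this is not the ordering of a free system unless $H=1/2$.

We prove that for $H<1/2$ and $\lambda\ge0$, almost surely, at most one pair of particles is in contact at any positive time. One null set serves for all initial conditions and all repulsive pair forces that are locally bounded away from contact (Theorem \ref{main}). For $H>1/2$ and $\lambda=0$, triple collisions occur with positive probability from any deterministic initial condition, whereas for $H>1/2$ and $\lambda>0$ an easy argument excludes all collisions (Theorem \ref{smooth}). Together with the known Brownian case, this shows that \emph{\eqref{sys} can have multiple collisions after time $0$ if and only if $\lambda=0$ and $H>1/2$.} The proof goes through planar fractional Brownian motion with normal reflection in a wedge of angle at most $\pi/2$. It avoids the vertex at positive times if $H<1/2$, and hits it with positive probability if $H>1/2$.

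For Brownian noise, the theorem of \cite{CL2} has been extended to polyhedral domains in \cite{Le}, and to variable coefficients and simultaneous collisions in \cite{Ma} and \cite{AHM}. Contact interactions are treated in \cite{Sa}. These works rest on It\^o calculus, and the fractional case is noted in \cite{AHM} as lying outside their framework. Eigenvalues of matrices with fractional Brownian entries are studied in \cite{JN} and \cite{SXY}. Like free particles, they have collisions of higher and higher multiplicity as $H$ decreases. Reflected fractional Brownian motion near a corner has been simulated in \cite{Vo}, and the exponent $2/H-2$ in our estimates corresponds to the one observed there for a right angle.

The Bessel process of \cite{CL2} is replaced here by a correlation inequality: the forces exerted by the two sides of the wedge have a covariance with the sign of $2H-1$. The idea of estimating a persistence probability through a smooth functional and a Cameron--Martin shift comes from Molchan's work in dimension one \cite{Mo}; see also \cite{AD}.

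\section{A key correlation inequality}

In $\R^2$ we use the maximum norm $|\cdot|$ and the coordinatewise order, and we write $\one=(1,1)^T$. Real functions act on vectors coordinate by coordinate. Fix $\kappa\in[0,1)$ and set
\[
R=\begin{pmatrix}1&-\kappa\\-\kappa&1\end{pmatrix},\qquad
D=\{x\in\R^2:Rx\ge0\},\qquad c_\kappa=\frac2{1-\kappa}.
\]
The entries of $R^{-1}$ are nonnegative, so the convex cone $D$ lies in $\R_+^2$. Moreover $x+c\one\in D$ whenever $c\ge c_\kappa|x|$.

Let $W$ be $R^{-1/2}$ times a standard planar fractional Brownian motion indexed by $\R$. The map $x\mapsto R^{1/2}x$ makes $W$ standard, turns $D$ into a wedge of angle $\arccos\kappa$, and sends the two coordinate directions to its inward normals. We regard $W$ as an element of the separable Banach space $\cW$ of continuous paths $f:\R\to\R^2$ with $f_s=o(|s|)$ at infinity, normed by $\|f\|=\sup_s|f_s|/(1+|s|)$. Its law is invariant under the shifts $\theta_tf=f_{t+\cdot}-f_t$.

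Let $\phi:\R\to\R$ be $C^1$, with $-C_0\le\phi'\le-c_0<0$. We consider
\begin{equation}\label{pen}
dY_t=df_t+\phi(RY_t)\,dt,\qquad t\in\R .
\end{equation}
If $\Lambda_t$ is a measurable diagonal matrix with diagonal entries in $[c_0,C_0]$, its \emph{resolvent} $U(t,s)$, $s\le t$, is defined by $\partial_tU=-\Lambda_tRU$ and $U(s,s)=I$. The matrix $-\Lambda_tR$ has nonnegative off-diagonal entries and row sums at most $-c_1$, where $c_1=(1-\kappa)c_0$. Hence
\begin{equation}\label{res}
U^{ij}(t,s)\ge0,\qquad U(t,s)\one\le e^{-c_1(t-s)}\one,\qquad \partial_sU(t,s)=U(t,s)\Lambda_sR .
\end{equation}

\begin{Lem}\label{comp}
For $f\in\cW$, equation \eqref{pen} has a unique solution $Y=Y(f)$ with at most linear growth.

a) Let $\bar Y$ be continuous on $(-\infty,0]$ with at most linear growth. If $\bar Y-f-\int\phi(R\bar Y)\,ds$ is nondecreasing, then $Y\le\bar Y$. If it is nonincreasing, then $Y\ge\bar Y$.

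b) Let $\Lambda_s=\operatorname{diag}(k^1_s,k^2_s)$ with $k_s=-\phi'(RY_s)$, let $U$ be its resolvent, and put $m_t(s)=U(t,s)\Lambda_s$ for $s\le t$. The map $f\mapsto Y_0(f)$ is $C^1$ on $\cW$ with bounded derivative. This derivative is the matrix-valued measure
\[
\mu(ds)=I\,\delta_0(ds)-m_0(s)R\,1_{\{s<0\}}\,ds ,
\]
whose total mass is zero.
\end{Lem}

\begin{proof}
For any two continuous paths $y,y'$ we have $\phi(Ry)-\phi(Ry')=-\tilde\Lambda R(y-y')$, where $\tilde\Lambda$ is a diagonal matrix of difference quotients. We write $\tilde U$ for its resolvent.

The solution started from $f_{-j}$ at time $-j$ satisfies $Y_t-f_t=\int_{-j}^t\tilde U(t,s)\phi(Rf_s)\,ds$, so it has linear growth uniformly in $j$. By \eqref{res}, any two solutions approach each other exponentially fast. This gives convergence as $j\to\infty$, and uniqueness.

In the first case of a), variation of constants gives $\bar Y_t-Y_t\ge\tilde U(t,s)(\bar Y_s-Y_s)$, and we let $s\to-\infty$. The second case is symmetric.

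In the same way,
\[
Y_t(f+h)-Y_t(f)=h_t-\int_{-\infty}^t\tilde U(t,s)\tilde\Lambda_sRh_s\,ds .
\]
As $\|h\|\to0$, it follows that $Y(f+h)\to Y(f)$ and $\tilde\Lambda\to\Lambda$ locally uniformly. Dominated convergence gives the derivative and its continuity. The total mass is $I-\int_{-\infty}^0\partial_sU(0,s)\,ds=0$.
\end{proof}

The paths in a) are called supersolutions and subsolutions. By uniqueness $Y_t(f)=Y_0(\theta_tf)$, so $Y=Y(W)$ is stationary, with moments of all orders. We set
\[
Z=RY,\qquad \Phi=\phi(Z).
\]
Taking expectations in \eqref{pen} gives $\E\,\Phi_0=0$.

\begin{Th}\label{key}
We have $\E[\Phi^1_0\Phi^2_0]\le0$ if $H<1/2$, and $\E[\Phi^1_0\Phi^2_0]\ge0$ if $H>1/2$.
\end{Th}

\begin{proof}
i) Let $F,G$ be $C^1$ functions on $\cW$ with bounded derivatives. Let $W'$ be an independent copy of $W$, and $W^{\alpha,t}=\sqrt\alpha\,\theta_tW+\sqrt{1-\alpha}\,W'$. The Gaussian pairs $(\theta_tW,W)$ and $(W',W')$ have the same marginals. So only mixed derivatives appear in the Gaussian interpolation formula between them (\cite{Ta}, Section 1.3), which reads
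\begin{equation}\label{interp}
\E\big[(F(\theta_tW)-F(W))\,G(W)\big]
=\int_0^1\E\,\mathcal C_t\big(\nabla F(W^{\alpha,t}),\nabla G(W^{\alpha,0})\big)\,d\alpha .
\end{equation}
Here $\mathcal C_t(\mu,\nu)=\E[\mu(\theta_tW-W)\,\nu(W)]$ for deterministic $\mu,\nu$ in the dual of $\cW$. To get \eqref{interp} from the finite-dimensional formula, compose $F$ and $G$ with linear interpolation on a finite grid (extended by constants), mollify, and pass to the limit by dominated convergence.

Put $v(s)=\frac12|s|^{2H}$ and $\Delta_t(s)=v(s+t)-v(s)$, so that $\E[W_sW_u^T]=(v(s)+v(u)-v(s-u))R^{-1}$. For row-vector measures of total mass zero,
\[
\mathcal C_t(\mu,\nu)=-\iint\Delta_t(s-u)\,\mu(ds)R^{-1}\nu(du)^T .
\]

ii) We apply \eqref{interp} to the coordinates of $Y_0$ and $\Phi_0$, whose derivatives are $\mu$ and $\nu=-\Lambda_0R\mu$. Gaussian integration by parts gives
\[
\E[W_t\Phi_0^T]=-\E\int\Delta_t(-u)\,R^{-1}\nu(du)^T .
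\]
Since $W^{\alpha,0}$ has the law of $W$, this is exactly the contribution of the atom of $\mu$ to \eqref{interp}. We subtract it and use $Y_t-Y_0-W_t=\int_0^t\Phi_s\,ds$:
\[
\int_0^t\E[\Phi_s\Phi_0^T]\,ds
=\int_0^1\E\iint_{s,u\le0}\Delta_t(s-u)\,m_0(s;W^{\alpha,t})\,ds\;\nu(du;W^{\alpha,0})^T\,d\alpha .
\]
Now divide by $t$ and let $t\downarrow0$. By \eqref{res}, the product measure on the right has a uniformly bounded density with respect to $e^{c_1s}ds\otimes(\delta_0+e^{c_1u}du)$. In $L^1$ of this last measure, $\Delta_t(s-u)/t$ converges to $\sigma(s-u)$, where
\[
\sigma(s)=v'(s)=H\operatorname{sgn}(s)|s|^{2H-1}.
\]
Also $m_0(s;W^{\alpha,t})\to m_0(s;W^{\alpha,0})$ for each $s$. As $\sigma$ is odd, we obtain
\begin{equation}\label{cov}
\E[\Phi_0\Phi_0^T]=\E\big[(Q_0-\Gamma_0R)\Lambda_0\big],
\end{equation}
where $Q$ and $\Gamma$ are the bounded stationary processes
\[
Q_t=\int_{-\infty}^t\sigma(t-s)\,m_t(s)R\,ds,\qquad
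\Gamma_t=\iint_{s,u\le t}\sigma(u-s)\,m_t(s)R\,m_t(u)^T\,ds\,du .
\]
The matrix $\Gamma_t$ is antisymmetric. We write $\omega_t=\Gamma^{12}_t$ and
\[
a_t=k^2_t\,(Q^{12}_t-\omega_t),\qquad b_t=k^1_t\,(Q^{21}_t+\omega_t).
\]
The $(1,2)$ entry of \eqref{cov} says that $\E[\Phi_0^1\Phi_0^2]=\E\,a_0$.

iii) We have $m_t(s)R=\partial_sU(t,s)$, and $U^{ij}(t,s)=O(t-s)$ for $i\ne j$. An integration by parts gives
\begin{equation}\label{sign}
Q^{ij}_t=H(2H-1)\int_{-\infty}^t(t-s)^{2H-2}\,U^{ij}(t,s)\,ds,\qquad i\ne j .
\end{equation}
So $Q^{12}$ and $Q^{21}$ have the sign of $2H-1$.

Next we split the integral defining $\Gamma_t$ along the diagonal. Since $m_t(s)=U(t,u)m_u(s)$ for $s<u$,
\[
\Gamma_t=\int_{-\infty}^tU(t,u)\big[Q_u\Lambda_u-(Q_u\Lambda_u)^T\big]U(t,u)^T\,du .
\]
Any antisymmetric $2\times2$ matrix $A$ satisfies $UAU^T=(\det U)A$. Therefore
\[
\omega_t=\int_{-\infty}^t\exp\Big(-\int_u^t(k^1_s+k^2_s)\,ds\Big)\,(k^2_uQ^{12}_u-k^1_uQ^{21}_u)\,du ,
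\]
and $\omega$ is Lipschitz with $\dot\omega=a-b$ almost everywhere.

iv) Let $H>1/2$. Where $\omega\le0$ we have $a\ge0$ by \eqref{sign}. Where $\omega>0$ we have $b\ge0$, hence $a\ge\dot\omega$. Thus $\int_0^1a_t\,dt\ge\omega_1^+-\omega_0^+$, and $\E\,a_0\ge0$ by stationarity. For $H<1/2$ the same argument applies to $-Q$, $-\omega$, $-a$ and $-b$.
\end{proof}

\section{Rough noise creates no multiple collisions}

We write $\iota$ for the path $s\mapsto s\one$.

\begin{Def}
A continuous path $x$ is \emph{$n$-admissible} for $f$ on an interval if it stays in $D$ and $x-f+n\iota$ is nondecreasing there. A time $\tau$ is a \emph{corner time} of $f$ if, for some integer $n\ge0$ and some $s_0<\tau$, there is an $n$-admissible path on $[s_0,\tau]$ with $x_\tau=0$.
\end{Def}

The path $x$ may depend on the whole of $f$, and may be pushed while in the interior of $D$.

If $f\in\cW$, we can replace $[s_0,\tau]$ by $(-\infty,\tau]$ and require at most linear growth, at the cost of increasing $n$. Indeed, choose $c$ so large that $\tilde x_s=f_s+c(\tau-s)\one$ lies in $D$ for all $s\le s_0$, and that $e=\tilde x_{s_0}-x_{s_0}\in D$. Then follow $\tilde x$ until time $s_0$, and $x_s+e(\tau-s)/(\tau-s_0)$ afterwards. We call this the \emph{extended path}.

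By the spectral representation of $W$, its Cameron--Martin space contains $h=(g-g(0))\one$ whenever $g\in L^2(\R)$ and $\int|\xi|^{1+2H}|\hat g(\xi)|^2d\xi<\infty$. For such an $h$ and any $\vartheta\in(0,1)$, the Cameron--Martin formula and H\"older's inequality give
\begin{equation}\label{CM}
\P(W+h\in A)\le C(h,\vartheta)\,\P(W\in A)^\vartheta\qquad\text{for all Borel }A\subset\cW .
\end{equation}

\begin{Prop}\label{upper}
Let $H<1/2$, $n\ge0$ and $0<\rho<2/H-2$. Let $\mathcal E_n(\eps)$ be the set of $f\in\cW$ that have an $n$-admissible path $x$ on $(-\infty,0]$ with at most linear growth and $|x_0|\le\eps$. For $0<\eps<1$, the outer probability that $W\in\mathcal E_n(\eps)$ is at most $C\eps^\rho$, with $C$ independent of $\eps$.
\end{Prop}

\begin{proof}
i) Choose $\gamma\in(H,1)$, $\eta>0$ and $\vartheta\in(0,1)$ such that $p=1/\gamma-1$ satisfies $(2p-\eta)\vartheta\ge\rho$. Let $\psi$ be a nonincreasing $C^1$ function on $\R$ with bounded derivative, such that
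\[
\psi(z)=z^{-p}\ \ (z\ge\eps^2),\qquad \psi(z)\le z^{-p}\ \ (z>0),\qquad \psi\le2\eps^{-2p}.
\]
We use Section 2 with $\phi(z)=\psi(z)-z-n$.

Let $K=c_\kappa(\|W\|+n+1)$ and $Y^\pm_s=W_s\pm K(c_\kappa+|s|)\one$ for $s\le0$. Then $\pm RY^\pm\ge(K+n+1)\one$, so $\phi(RY^+)\le-K\one$ and $\phi(RY^-)\ge K\one$. Thus $Y^+$ is a supersolution and $Y^-$ a subsolution, and $|Y_0|\le c_\kappa K$. All moments of $Z_0$ are therefore bounded uniformly in $\eps$.

ii) Write $\psi_i=\psi(Z^i_0)$. From $\E\,\Phi_0=0$ we get $\E\psi_i\le C$. Theorem \ref{key} gives
\[
\E[\psi_1\psi_2]\le\E\big[(\psi_1+\psi_2)(|Z_0|+n)\big]+\E\big[(|Z_0|+n)^2\big]\le C\eps^{-\eta}.
\]
For the last inequality we use $\E\psi_i\le C$ on $\{|Z_0|\le\eps^{-\eta}\}$, and $\psi\le2\eps^{-2p}$ together with the moment bounds on the complement.

If $Z^1_0+Z^2_0\le2\eps$, then either some $Z^i_0$ is negative and $\psi_i\ge\eps^{-2p}$, or both are at most $2\eps$ and $\psi_1\psi_2\ge(2\eps)^{-2p}$. By Markov's inequality,
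\begin{equation}\label{small}
\P(Z^1_0+Z^2_0\le2\eps)\le C\eps^{2p-\eta}.
\end{equation}

iii) Let $g_s=\min(|s|,1)^\gamma$ and $h=(c_\kappa+1/\gamma)\,g\one$. The function $1-g$ has compact support and its Fourier transform is $O(|\xi|^{-1-\gamma})$. Since $\gamma>H$, inequality \eqref{CM} applies to $h$.

Suppose $W\in\mathcal E_n(\eps)$, with path $x$, and put $\bar Y=x+c_\kappa g\one$. Then $R\bar Y\ge g\one$, so for $s<0$
\[
\phi(R\bar Y_s)\le(g_s^{-p}-g_s-n)\one\le\big(|s|^{\gamma-1}1_{\{s>-1\}}-n\big)\one .
\]
On the other hand,
\[
d(\bar Y-W-h)=d(x-W)-\gamma^{-1}\one\,dg\ge\big(|s|^{\gamma-1}1_{\{s>-1\}}-n\big)\one\,ds .
\]
So $\bar Y$ is a supersolution for the input $W+h$, and $Y_0(W+h)\le x_0\le\eps\one$. As $Z^1+Z^2=(1-\kappa)(Y^1+Y^2)$, the event in \eqref{small} occurs for $W+h$. We conclude by \eqref{CM}.
\end{proof}

\begin{Th}\label{nocorner}
If $H<1/2$, then almost surely $W$ has no corner time.
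\end{Th}

\begin{proof}
Since $H(2/H-2)=2-2H>1$, we can fix $H'<H$ and $\rho<2/H-2$, both positive, with $\rho H'>1$. By stationarity it is enough to exclude corner times $\tau\in[0,1]$ whose extended path is $n$-admissible, for a given $n$.

We continue such a path after $\tau$ by
\[
x_s=W_s-W_\tau+c_\kappa\max_{\tau\le u\le s}|W_u-W_\tau|\,\one .
\]
It remains $n$-admissible. By H\"older continuity, $|x|\le j^{-H'}$ on $[\tau,\tau+1/j]$ for all large integers $j$. So for all large $j$ there is $i\in\{0,\dots,j\}$ with $\theta_{i/j}W\in\mathcal E_n(j^{-H'})$. For fixed $j$, Proposition \ref{upper} bounds the outer probability of this by $Cj^{1-\rho H'}$, which tends to $0$. Fatou's lemma ends the proof.
\end{proof}

We return to the particles. In the next statement $A^{ij}$ is the cumulated repulsion between particles $i<j$. No adaptedness is assumed.

\begin{Th}\label{main}
Let $H<1/2$. There is an event of probability one, depending only on $B$, on which the following holds. Let $X^1\le\dots\le X^N$ be continuous functions on an open interval $J\subset(0,\infty)$ such that
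\begin{equation}\label{gen}
X^i=B^i+b^i+\sum_{j<i}A^{ji}-\sum_{j>i}A^{ij},
\end{equation}
where each $b^i$ is locally Lipschitz, and each $A^{ij}$ is continuous, nondecreasing, and locally Lipschitz on $\{t\in J:X^i_t<X^j_t\}$. Then at each time of $J$ at most one of the gaps $X^{i+1}-X^i$ vanishes.

In particular, on this event, \eqref{sys} has neither multiple nor simultaneous collisions after time $0$, for any $\lambda\ge0$ and any initial condition.
\end{Th}

\begin{proof}
i) Suppose that at time $\tau$ some site is occupied exactly by the particles $q,\dots,q'$, with $m=q'-q-1\ge1$. Let $\bar X$ and $\bar B$ be the averages of $X^j$ and $B^j$ over $q<j<q'$, and set
\[
G=\begin{pmatrix}\bar X-X^q\\ X^{q'}-\bar X\end{pmatrix},\quad
\beta=\begin{pmatrix}\bar B-B^q\\ B^{q'}-\bar B\end{pmatrix},\quad
V^1=\sum_{q<j\le q'}A^{qj},\quad V^2=\sum_{q\le j<q'}A^{jq'}.
\]
The interactions with the other particles are Lipschitz near $\tau$. Those inside the cluster contribute $-V^1$ to $X^q$ and $V^2$ to $X^{q'}$. As they sum to zero, they contribute $(V^1-V^2)/m$ to $\bar X$. With $\kappa=1/(m+1)$ and $c=1+1/m$ we thus have, near $\tau$,
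\begin{equation}\label{red}
G=\beta+cRV+\text{a Lipschitz function},\qquad G\ge0,\qquad G_\tau=0 .
\end{equation}
Here $V$ is nondecreasing, and $\beta$ is a planar fractional Brownian motion with covariance matrix $cR$.

ii) Suppose instead that no three particles meet at time $\tau$, but that $X^q_\tau=X^{q+1}_\tau$ and $X^l_\tau=X^{l+1}_\tau$ with $l\ge q+2$. Let $G$ consist of these two gaps, let $\beta$ consist of the corresponding differences of the $B^i$, and let $V=(A^{q,q+1},A^{l,l+1})^T$. Then \eqref{red} holds with $\kappa=0$ and $c=2$, and $\beta$ again has covariance matrix $cR$.

iii) In both cases $c^{-1/2}R^{-1}\beta$ has the law of $W$, and the path $c^{-1/2}R^{-1}G$ shows that $\tau$ is one of its corner times. Only finitely many processes $\beta$ occur, and they depend only on $B$. Theorem \ref{nocorner} applies to each of them.

Finally, \eqref{sys} is of the form \eqref{gen} with $A^{ij}=\lambda\int(X^j-X^i)^{-1}ds+1_{\{j=i+1\}}L^i$.
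\end{proof}

\begin{Rmq}\label{exist}
We check that \eqref{sys} is well posed for every continuous $B$. Uniqueness holds because the Euclidean distance between two solutions is nonincreasing. For $\lambda=0$, existence follows from \cite{HR} applied to the gaps.

For $\lambda>0$, let $\Theta(x)=-\lambda\sum_{i<j}\log(x_j-x_i)$ if $x_1<\dots<x_N$, and $\Theta=+\infty$ otherwise. The convex Skorokhod problem (\cite{Ce}; \cite{PR}, Section 4.2) provides a continuous ordered path $X$ such that $\Theta(X)$ is locally integrable, $K=X-X_0-B$ has locally finite variation, and
\[
\int_s^t\langle y-X,dK\rangle\ge\int_s^t\big(\Theta(X)-\Theta(y)\big)\,du
\]
for all $s<t$ and all continuous $y$. Take $y=X+\eps z$ with constants $z_1\le\dots\le z_N$, divide by $\eps$ and let $\eps\downarrow0$. By monotone convergence the drift in \eqref{sys} is integrable, and $K+\int\nabla\Theta(X)\,du=\sum_i(e_{i+1}-e_i)L^i$ with nondecreasing $L^i$. The choice $y=(1-\eps)X$ then gives $\sum_i\int(X^{i+1}-X^i)\,dL^i\le0$. So $L^i$ grows only on contact.
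\end{Rmq}

\section{Smooth noise does, unless the particles are charged}

For a continuous $f$ and a starting point in $D$, there is a unique \emph{reflected path} $S$ driven by $f$. It stays in $D$, the path $V=S-f$ is continuous and nondecreasing, and $V^i$ grows only when $(RS)^i=0$. It depends continuously on $f$ in the uniform norm. This is Theorem 1 of \cite{HR}, applied to $RS$.

We shall use its classical minimality property: \emph{if $x$ is $0$-admissible for $f$ and starts above $S$, then $S\le x$.} Indeed, suppose that $\max_i(S^i-x^i)$ first reaches a level $\eps>0$ at time $t$, in coordinate $i$. Then $(RS_t)^i\ge(1-\kappa)\eps$, so $S^i-x^i$ is nonincreasing near $t$, which is absurd. In particular $S$ is a nondecreasing function of its starting point and of the increments of $f$.

For an interval $J=[s,t]$ and $c\ge0$, we write $\Psi_J(c,f)$ for the value of $|S_t|$ when $S_s=c\one$.

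\begin{Prop}\label{lower}
Let $H>1/2$ and $\rho>2/H-2$. For all small $\eps>0$,
\[
\P\big(\Psi_{[0,1]}(1,W+2\iota)\le\eps\big)\ge\eps^\rho .
\]
\end{Prop}

\begin{proof}
We may work on $[-1,0]$. Fix $0<\eta<H'<H$ with $(2-2H'+2\eta)/(H'-\eta)<\rho$. For $0<\delta<1$, let $\psi\ge0$ be a $C^1$ function such that
\[
z^-/\delta-1\le\psi(z)\le z^-/\delta,\qquad -1/\delta\le\psi'\le0 .
\]
We use Section 2 with $\phi(z)=\psi(z)-1-\delta z$.

i) We claim that there is a random variable $\Xi$, not depending on $\delta$ and with moments of all orders, such that
\begin{equation}\label{apriori}
-\Xi\,\delta^{H'}\le Z^i_s\le\Xi,\qquad -1\le s\le0,\quad i=1,2 .
\end{equation}
Let $w=RW$, and let $\Xi_0$ be the supremum of $|w_s-w_{s-u}|/(u^{H'}(1+|s|))$ over $s\le0$ and $0<u\le1$. It has all moments by Fernique's theorem. For $s\le0$ the process $\tilde Z_s=Z_s-w_s+\delta^{-1}\int_{s-\delta}^sw_u\,du$ is within $\Xi_0\delta^{H'}(1+|s|)$ of $Z_s$. As $|\phi'|\le2/\delta$, it satisfies
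\[
\frac{d\tilde Z_s}{ds}=R\,\phi(\tilde Z_s)+e_s,\qquad |e_s|\le5\,\Xi_0\,\delta^{H'-1}(1+|s|).
\]
Let $y=\max(0,-\tilde Z^1,-\tilde Z^2)$. If $y=-\tilde Z^i>0$, then
\[
(R\,\phi(\tilde Z))^i\ge(1-\kappa)\phi(-y)\ge(1-\kappa)(y/\delta-2).
\]
So $\dot y\le-(1-\kappa)y/\delta+2+|e|$ almost everywhere. Since $y$ has at most linear growth, we may integrate from $-\infty$, which gives the lower bound in \eqref{apriori}.

For the upper bound, let $\Xi_1=\sup_{s\le0}(c_\kappa|W_s|-|s|)$, which also has all moments. The path $W_s+(\Xi_1+|s|)\one$ stays in $D$, where $\phi(R\,\cdot)\le-\one$, so it is a supersolution. This bounds $Z^1+Z^2=(1-\kappa)(Y^1+Y^2)$ from above, and the claim follows.

ii) Write $\psi_i=\psi(Z^i_0)$. Then $0\le\psi_i\le\Xi\,\delta^{H'-1}1_{\{Z^i_0<0\}}$, and $\E\,\Phi_0=0$ gives $\E\psi_i=1+O(\delta)$. By Theorem \ref{key},
\[
0\le\E[\Phi^1_0\Phi^2_0]=\E[\psi_1\psi_2]-1+O(\delta^{H'}).
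\]
The event $\{\Xi>\delta^{-\eta}\}$ contributes $o(1)$ to $\E[\psi_1\psi_2]$. Hence, for small $\delta$,
\[
\P\big(Z^1_0<0,\ Z^2_0<0,\ \Xi\le\delta^{-\eta}\big)\ge\tfrac12\,\delta^{2-2H'+2\eta}.
\]

iii) Choose $\delta$ so that $\eps=c_\kappa\delta^{H'-\eta}$. On the last event, $Y+\eps\one$ stays in $D$ and $\Phi\ge-2\one$ during $[-1,0]$, and $Y_0=R^{-1}Z_0\le0$. So $x_s=Y_s+(\eps+|s|)\one$ is $0$-admissible for $W-3\iota$, with $x_{-1}\ge\one$ and $x_0\le\eps\one$. By minimality, $\Psi_{[-1,0]}(1,W-3\iota)\le\eps$.

It remains to apply \eqref{CM} to the set $\{f:\Psi_{[-1,0]}(1,f+2\iota)\le\eps\}$, with $\vartheta$ close to $1$ and a smooth compactly supported $h$ equal to $-5\iota$ on $[-1,0]$.
\end{proof}

\begin{Th}\label{wedge}
Let $S$ be the reflected path driven by $W$, started at time $0$ from a given point of $D$. If $H<1/2$, then almost surely $S_t\ne0$ for all $t>0$. If $H>1/2$, then with positive probability $S_t=0$ for some $t\in[\frac12,1]$.
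\end{Th}

\begin{proof}
The first assertion is contained in Theorem \ref{nocorner}. Let $H>1/2$. We use a second moment argument along rapidly decreasing scales.

i) Let $\mathcal N$ be an $\R^2$-valued white noise on $\R\times(0,\infty)$ with covariance matrix $R^{-1}$. For $0<r\le\infty$ set
\[
W^{(r)}_t=c_H\int_{\R\times(0,r)}\Big(\int_0^t1_{[z,z+u]}(s)\,ds\Big)\,u^{H-2}\,\mathcal N(dz,du).
\]
Since $\int_0^\infty(u-|s|)^+u^{2H-4}du$ is a multiple of $|s|^{2H-2}$, we may choose $c_H$ and realize $W$ as $W^{(\infty)}$. We take continuous versions. This representation has three properties.
\begin{itemize}
\item All increments of all coordinates of all the $W^{(r)}$ are nonnegatively correlated.
\item The increments of $W^{(r)}$ in $J$ and those of $W^{(r')}$ in $J'$ are uncorrelated if the distance between the intervals $J$ and $J'$ is at least $\min(r,r')$.
\item $W-W^{(r)}$ has a continuous stationary Gaussian derivative $\zeta^{(r)}$, with the law of $(r^{H-1}\zeta^{(1)}_{s/r})_s$.
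\end{itemize}
Let $\ell_k=2^{-k^2}$ and $f^k=W^{(\ell_{k-1})}+\ell_k^{H-1}\iota$. Let $\mathcal G_k$ be the event that $|\zeta^{(\ell_{k-1})}|\le\ell_k^{H-1}$ on $[0,1]$. By scaling and Fernique's theorem,
\begin{equation}\label{bad}
\P(\mathcal G_k^c)\le C\ell_{k-1}^{-1}\exp\big(-c\,(\ell_{k-1}/\ell_k)^{2-2H}\big).
\end{equation}
On $\mathcal G_k$, the increments of $f^k$ in $[0,1]$ lie between those of $W$ and those of $W+2\ell_k^{H-1}\iota$.

ii) Put $t_k=\sum_{j\ge k}\ell_j\le2\ell_k$. For $t\in[\frac12,1]$ and $k\ge2$, let
\[
J_k(t)=[t-t_k,\,t-t_{k+1}],\qquad
E_k(t)=\big\{\Psi_{J_k(t)}(\ell_k^H,f^k)\le\ell_{k+1}^H\big\}.
\]
Write $E_{i,j}(t)=\bigcap_{i\le k\le j}E_k(t)$. Its probability $\pi_{i,j}$ does not depend on $t$, and equals $1$ if $i>j$.

Fix $\chi\in(2-2H,1)$. By scaling, Proposition \ref{lower} and \eqref{bad}, we have for $k_0$ large enough
\begin{equation}\label{one}
\pi_{k,k}\ge(\ell_{k+1}/\ell_k)^\chi,\qquad k\ge k_0 .
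\end{equation}
Pitt's theorem \cite{Pi} states that a Gaussian vector with nonnegative covariances is associated. By linear interpolation, the variables $\Psi_{J_k(t)}(\ell_k^H,f^k)$ are limits of nondecreasing functions of such vectors, so they are associated too. Consequently
\begin{equation}\label{fkg}
\pi_{i,l}\ge\pi_{i,j}\,\pi_{j+1,l},\qquad i\le j\le l .
\end{equation}

iii) Let $n\ge k_0$ and $\frac12\le s<t\le1$, and define $k$ by $\ell_{k+1}<t-s\le\ell_k$. We bound
\[
r(s,t)=\P\big(E_{k_0,n}(s)\cap E_{k_0,n}(t)\big)/\pi_{k_0,n}^2 .
\]
The intervals $[0,s-t_{k+2}]$, $[s-t_{k+3},s]$ and $[t-t_{k+3},t]$ are at mutual distances at least $\ell_{k+2}$. The events of index at least $k+3$ involve only processes $W^{(r)}$ with $r\le\ell_{k+2}$.

If $k+2<k_0$, it follows that $r(s,t)=1$. If $k_0\le k+2\le n$, the events $E_{k_0,k+1}(s)$, $E_{k+3,n}(s)$ and $E_{k+3,n}(t)$ are independent. Then \eqref{fkg} and \eqref{one} give
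\[
r(s,t)\le\frac{\pi_{k_0,k+1}\,\pi_{k+3,n}^2}{\pi_{k_0,n}^2}
\le\frac1{\pi_{k_0,k+1}\,\pi_{k+2,k+2}^2}\le2^{\chi k^2+Ck},
\]
with $C$ independent of $k_0$ and $n$. If $k+2>n$, the same bound holds because $r(s,t)\le1/\pi_{k_0,n}\le\ell_{k+2}^{-\chi}$.

Let $T_n$ be the set of $t\in[\frac12,1]$ for which $E_{k_0,n}(t)$ occurs, and let $M_n$ be its Lebesgue measure divided by $\pi_{k_0,n}$. We have shown that
\[
\E M_n=\tfrac12,\qquad \E M_n^2\le\tfrac14+\sum_{k\ge k_0-2}2^{-(1-\chi)k^2+Ck}.
\]
The sets $T_n$ are compact and decreasing, and $\P(T_n\ne\emptyset)\ge(\E M_n)^2/\E M_n^2$. Using also \eqref{bad}, we see that with probability tending to $1$ as $k_0\to\infty$, there is a time $\tau\in\bigcap_nT_n$ and all the $\mathcal G_k$, $k\ge k_0$, occur.

On this event, consider the reflected path driven by $W$ and started from $0$ at time $\tau-t_{k_0}$. By minimality and induction, it is at most $\ell_k^H\one$ at time $\tau-t_k$ for every $k\ge k_0$. So it vanishes at $\tau$. Hence $W$ has almost surely a corner time in $[\frac12,1]$.

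iv) Take the extended path of such a corner time $\tau$, and add $c(\tau-s)\one$ to it, with $c$ so large that its value at time $0$ exceeds $S_0$. The result is $n$-admissible for some $n$. By minimality, the reflected path driven by $W-n\iota$ from $S_0$ vanishes at $\tau$. So for some deterministic $n$, this path vanishes somewhere in $[\frac12,1]$ with positive probability. The laws of $W-n\iota$ and $W$ on $[0,1]$ are equivalent, and the theorem follows.
\end{proof}

\begin{Th}\label{smooth}
Let $H>1/2$ and let $X$ solve \eqref{sys} with a deterministic initial condition. If $\lambda=0$, any three consecutive particles meet during $[\frac12,1]$ with positive probability. If $\lambda>0$, almost surely no two particles meet after time $0$.
\end{Th}

\begin{proof}
i) Let $\lambda=0$ and $\kappa=1/2$. Put $G=(X^{q+1}-X^q,X^{q+2}-X^{q+1})^T$, define $\beta$ in the same way from $B$, and let $W=R^{-1}\beta/\sqrt2$. We have
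\[
dG=d\beta+2R\,d(L^q,L^{q+1})^T-d(L^{q-1},L^{q+2})^T .
\]
So $R^{-1}G/\sqrt2$ is the reflected path driven by $W-R^{-1}(L^{q-1},L^{q+2})^T/\sqrt2$, whose increments are at most those of $W$. It therefore lies between $0$ and the reflected path driven by $W$ from the same point. Theorem \ref{wedge} applies.

ii) For $\lambda>0$ we adapt the one-dimensional argument of \cite{HNS}. Suppose that at time $\tau>0$ some site is occupied exactly by the particles $q,\dots,q'$, with $q<q'$. Put $g=X^{q'}-X^q$ and fix $H'\in(\frac12,H)$. The forces inside the cluster can only increase $g$, and the others are bounded near $\tau$. Since $g_\tau=0$, for $s<\tau$ close to $\tau$ we get
\[
g_s+2\lambda\int_s^\tau\frac{du}{g_u}\le C(\tau-s)^{H'} .
\]
The resulting bound on $g$ makes the integral at least $c(\tau-s)^{1-H'}$ with $c>0$. This is impossible as $s\uparrow\tau$.
\end{proof}

\section{Fractional particles on the circle}

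The preceding arguments carry over to the points $e^{\mathrm iX^j_t}$ of the unit circle, where
\begin{equation}\label{circ}
dX^i_t=dB^i_t+\frac\lambda2\sum_{j\ne i}\cot\Big(\frac{X^i_t-X^j_t}2\Big)dt+dL^{i-1}_t-dL^i_t .
\end{equation}
Now $X^1\le\dots\le X^N\le X^{N+1}:=X^1+2\pi$ and $L^0=L^N$. For $1\le i\le N$, the process $L^i$ is continuous, nondecreasing, and grows only when $X^i=X^{i+1}$.

\begin{Th}
Let $X$ be a solution of \eqref{circ}. If $H<1/2$ and $\lambda\ge0$, then almost surely at most one of the $N$ gaps vanishes at any positive time. If $H>1/2$ and $X_0$ is deterministic, the conclusions of Theorem \ref{smooth} hold on the circle.
\end{Th}

\begin{proof}
Let $\tau>0$. The gaps add up to $2\pi$, so after one of the $N$ cyclic relabellings we have $X^N_\tau<X^1_\tau+2\pi$. Then $L^N$ is constant near $\tau$. Moreover $\frac12\cot(z/2)-1/z$ is bounded on compact subsets of $(-2\pi,2\pi)$. Near $\tau$, the system is thus \eqref{sys} with an additional bounded drift.

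For $H<1/2$ we apply Theorem \ref{main}, on the intersection of the $N$ events attached to the relabelled noises. For $H>1/2$ and $\lambda>0$, part ii) of the last proof is not affected by a bounded drift. For $\lambda=0$, part i) applies as it stands, with indices taken modulo $N$.
\end{proof}

\end{document}
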